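# Critical Lines of Global Maxima in Latent Dirichlet Allocation and Plateaus in the Number of Topics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture model, if one more component does not raise the maximum likelihood, then no number of components does. We show that this fails for latent Dirichlet allocation (LDA). The maximum likelihood can be exactly constant over an arbitrarily long range of model sizes and then rise again, even when the model is correctly specified. Throughout such a plateau, all global maxima are obtained by duplicating topics. The phenomenon is governed by a hidden symmetry of LDA, which we compute explicitly. It permits plateaus at all non-collinear topics with positive entries, and excludes them at collinear topics for almost all data.

## 1 Introduction

Fukumizu, Akaho and Amari [1] showed that duplicating a component turns a critical point of a mixture-type model into a *critical line* of the next larger model, and that in LDA [2] this line can consist of local maxima. Such maxima are not global, provided that the larger model has the larger maximum likelihood. For mixtures this proviso is harmless: by concavity, the maximum likelihood increases strictly with the number of components until it reaches its final value ([3], [4]). The same property underlies the consistency of rules that enlarge a model until the fit stops improving ([5]). The likelihood of LDA is not concave in the Dirichlet parameters, so this argument does not apply. Can a critical line of LDA consist of *global* maxima, although a still larger model fits better?

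We call this situation a plateau, and determine where it occurs. There is no plateau for a vocabulary of two words or for documents of length two, and for almost all data there is none at collinear topics (Theorem 3). In contrast, every LDA with non-collinear topics having positive entries is the global maximizer along an arbitrarily long plateau, for suitable data close to it (Theorem 5). Documents of length three already suffice: for every $D\ge4$, we construct an LDA with $2D-2$ topics which is fitted no better by $2D-3$ topics than by $D$ (Theorem 6). These plateaus persist under perturbation of the data, so they occur exactly in finite corpora.

Earlier negative results, such as bad local maxima of Gaussian mixtures [6] and nearly degenerate likelihoods of topic models [7], concern the search within a model of fixed size. A plateau remains even if every model is optimized perfectly. To our knowledge, its possibility has not been studied.

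## 2 Hidden Symmetry of LDA

### 2.1 LDA and its Base Measure

Let $\Delta$ be the simplex of distributions on $D\ge2$ words. For a document $x\in\{1,\dots,D\}^M$ and $\pi\in\Delta$, the unigram model gives the probability $\pi^x=\pi_{x_1}\cdots\pi_{x_M}$. LDA with topics $\beta_1,\dots,\beta_H\in\Delta$ and Dirichlet parameters $\alpha_h>0$ is

$$P_\alpha(x)=E[\pi^x],\qquad \pi=\sum_{h=1}^H u_h\beta_h,\qquad u\sim \mathrm{Dir}(\alpha_1,\dots,\alpha_H).\tag{1}$$

By the duplication symmetry of [1], the law $\mu_\alpha$ of $\pi$ depends only on the *base measure* $\alpha=\sum_h\alpha_h\delta_{\beta_h}$, which is constant along a critical line. We write $\alpha=a\nu$, where $a=\sum_h\alpha_h$. The topics of a base measure are always listed without repetition.

The data are given by a distribution $Q$ on documents, either empirical or population. We may assume that $Q$ is symmetric in the $M$ positions. Put $L(P)=\sum_xQ(x)\log P(x)$. Let $L_H^*$ be the supremum of $L(P_\alpha)$ over $H$ topics and their Dirichlet parameters, and let $L_\infty^*=\sup_HL_H^*$. We say that there is a **plateau at $H$** if

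$$L_H^*=L_{H+1}^*<L_\infty^*.$$

**Moments.** Let $\mathcal P$ be the space of polynomial functions of degree at most $M$ on $\Delta$, and $d=\dim\mathcal P$. A signed measure $\sigma$ on $\Delta$ defines an element of the dual $\mathcal P^*$ by $\sigma[p]=\int p\,d\sigma$. Symmetric functions $P$ of a document are identified with elements of $\mathcal P^*$ by $P[\pi^x]=P(x)$. Thus $P_\alpha=\mu_\alpha$ in $\mathcal P^*$.

Put $\mathcal A=\{P\in\mathcal P^*\mid P[1]=1\}$, and let $\mathcal C\subset\mathcal P^*$ be the closed convex cone given by positive measures. Each element of $\mathcal C$ is represented by a measure with finitely many atoms. The interior of $\mathcal C$ consists of the functionals which are positive on every nonzero $p\in\mathcal P$ with $p\ge0$ on $\Delta$.

For $s\in(0,\infty)^H$ and a bounded function $\psi$, we have

$$E\Big[\langle s,u\rangle^{-a}\,\psi\Big(\frac{s_1u_1}{\langle s,u\rangle},\dots,\frac{s_Hu_H}{\langle s,u\rangle}\Big)\Big]=\prod_hs_h^{-\alpha_h}\;E[\psi(u)].\tag{2}$$

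To see this, integrate $\psi((s_hy_h/\langle s,y\rangle)_h)\,e^{-\langle s,y\rangle}\prod_hy_h^{\alpha_h-1}$ over the positive orthant, once radially and once by rescaling each $y_h$. The case $\psi=1$, $s_h=1-\langle t,\beta_h\rangle$ is the classical identity for Dirichlet means ([8]). For $P=P_\alpha$ it reads

$$\sum_{j\ge0}\frac{a(a+1)\cdots(a+j-1)}{j!}\,P\big[\langle t,\cdot\rangle^j\big]=\exp\Big(-a\,\nu\big[\log(1-\langle t,\cdot\rangle)\big]\Big).\tag{3}$$

Set $t_D=0$ and compare the terms of degree at most $M$. This defines $P=T_a\nu$ for every $\nu\in\mathcal A$. The $j$-th moments of $P$ are $(j-1)!/\{(a+1)\cdots(a+j-1)\}$ times those of $\nu$, plus polynomials in the lower moments. Hence $T_a$ is a diffeomorphism of $\mathcal A$, depending smoothly on $a\in[0,\infty)$. As is familiar from [9], it preserves the mean, and multiplies the second and third central moments by

$$\frac1{a+1}\qquad\text{and}\qquad\frac{2}{(a+1)(a+2)}.\tag{4}$$

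The map $T_0$ is the identity, so that $a=0$ gives mixtures of unigram models. The limit $a=\infty$ gives the unigram model at the mean of $\nu$. Therefore $L_H^*$ is attained on the compact set

$$\Theta_H=[0,\infty]\times\{\text{probability measures on }\Delta\text{ with at most }H\text{ atoms}\},$$

and $L_\infty^*$ is the maximum of $L$ on the convex set $\mathcal C\cap\mathcal A$.

**Gradient function.** For $m\in\mathcal P^*$ with $m[1]>0$, define $\Phi(m)=T_{m[1]}(m/m[1])$, so that $P_\alpha=\Phi(\alpha)$. The differential $d\Phi_m$ maps $\{\sigma\mid\sigma[1]=0\}$ isomorphically onto the tangent space of $\mathcal A$. Its kernel is thus a line. If $L(P_\alpha)$ is finite, the derivative of $L\circ\Phi$ at $\alpha$ in a direction $\sigma$ equals $\sigma[g]$, where $g\in\mathcal P$ is

$$g(\beta)=\sum_x\frac{Q(x)}{P_\alpha(x)}\,d\Phi_\alpha[\delta_\beta](x).\tag{5}$$

Terms with $Q(x)=0$ are omitted. The matrix $R$ of [1, Theorem 3] is a positive multiple of the Hessian of $g$ at the duplicated topic.

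Suppose that $\alpha$ maximizes $L$ on $\Theta_K$ and $0<a<\infty$. By changing a weight, moving a topic, and adding a topic, we obtain the following conditions.

**(F-1)** $g(\beta_h)=0$ for every topic.

**(F-2)** At a topic, $g$ has no positive derivative in a direction into $\Delta$.

**(F-3)** If $\alpha$ has fewer than $K$ topics, then $g\le0$ on $\Delta$.

### 2.2 A Direction which Leaves the Model Unchanged

We now identify the kernel of $d\Phi_\alpha$. For a nonzero vector $n=(n_1,\dots,n_H)$ of nonnegative integers, let $\mu_n$ be the law of $\pi$ for the base measure $\sum_hn_h\delta_{\beta_h}$. Define

$$\rho_\alpha=\sum_{n\ne0}\ \prod_{h=1}^H(-1)^{n_h}\binom{\alpha_h}{n_h}\ \mu_n.\tag{6}$$

The series converges in total variation, because $\sum_k|\binom{\alpha_h}{k}|<\infty$. Its total mass is $\prod_h(1-1)^{\alpha_h}-1=-1$.

**Theorem 1 (Hidden Symmetry).** *For every document length $M$, the kernel of $d\Phi_\alpha$ is spanned by $\rho_\alpha$. In particular, $\rho_\alpha[g]=0$ for all data $Q$ with $L(P_\alpha)$ finite.*

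*Proof.* Let $t\in\mathbb R^D$ be small and $s_h=1-\langle t,\beta_h\rangle$. We first show

$$\int\log(1-\langle t,\beta\rangle)\,d\rho_\alpha(\beta)=E\Big[\log\sum_h\frac{u_h}{s_h}\Big].\tag{7}$$

Write $v\sim\mathrm{Dir}(n)$ as a normalized vector of independent gamma variables. Frullani's integral gives

$$E[\log\langle s,v\rangle]=\int_0^\infty\Big\{\prod_h(1+z)^{-n_h}-\prod_h(1+zs_h)^{-n_h}\Big\}\frac{dz}z,\tag{8}$$

and bounds the integral of the absolute value by $\max_h|\log s_h|$. This also holds for non-integer $n$. We may therefore sum eq.(8) with the coefficients of eq.(6) under the integral sign. By the binomial theorem, the left side of eq.(7) is

$$\int_0^\infty\Big\{\prod_h\Big(\frac z{1+z}\Big)^{\alpha_h}-\prod_h\Big(\frac{zs_h}{1+zs_h}\Big)^{\alpha_h}\Big\}\frac{dz}z.$$

The substitution $z\mapsto1/z$ turns this into the right side of eq.(8) with $(\alpha_h,1/s_h)$ in place of $(n_h,s_h)$. This proves eq.(7).

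Now differentiate eq.(3) in the direction $\rho_\alpha$, along which $a$ has derivative $-1$. By eq.(7), the derivative of the right side is $-\prod_hs_h^{-\alpha_h}E[\log\sum_hu_h/s_h]$. On the left side, the change of $a$ contributes $E[\langle s,u\rangle^{-a}\log\langle s,u\rangle]$. These two quantities are equal by eq.(2) with $\psi(u)=-\log\sum_hu_h/s_h$. Hence the derivative of $P$ is zero. $\square$

For example, take three non-collinear topics with $\alpha_h=1$. The theorem says that, whatever the data,

$$\sum_{\text{vertices}}g\;-\sum_{\text{edges}}(\text{average of }g)\;+\;(\text{average of }g\text{ on the triangle})=0.\tag{9}$$

Whether such a relation is compatible with (F-1) and (F-3) depends on the sign of $\rho_\alpha$ away from the topics.

**Lemma 2.** *The signed measure $\rho_\alpha^\circ=\rho_\alpha+\sum_h\delta_{\beta_h}$ has no atoms and has total mass $H-1$. It is nonnegative if the topics are collinear, and takes both signs otherwise.*

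*Proof.* An affine subspace $F$ has $\mu_n(F)=1$ if it contains all $\beta_h$ with $n_h>0$, and $\mu_n(F)=0$ otherwise. Thus $\rho_\alpha(F)=-1$ if $F$ contains a topic, and $\rho_\alpha(F)=0$ if not. It follows that $\rho^\circ_\alpha$ has no atoms, and that $\rho_\alpha^\circ(F)=k-1$ if $F$ contains exactly $k\ge1$ topics.

Suppose $\beta_h=\beta_0+b_hv$ for distinct real numbers $b_h$. The monic polynomial $\sum_hu_h\prod_{j\ne h}(z-b_j)$ has one root $z_i$ between each two consecutive $b_h$. (These are the random interlacing roots used in [10].) With $\zeta_i=\beta_0+z_iv\in\Delta$, we have

$$\sum_h\frac{u_h}{s_h}=\prod_{i=1}^{H-1}(1-\langle t,\zeta_i\rangle)\Big/\prod_{h=1}^Hs_h.$$

By eq.(7), $\rho_\alpha^\circ$ has the same moments as the positive measure $E[\sum_i\delta_{\zeta_i}]$, and hence equals it.

Suppose next that $\beta_1,\beta_2,\beta_3$ span a plane $F$, containing $k$ topics. Let $U$ be the union of the lines joining $\beta_1$ to the other topics in $F$. Then $\rho^\circ_\alpha(U)=k-1=\rho_\alpha^\circ(F)$. The line $\ell$ through $\beta_2$ and $\beta_3$ meets $U$ in a finite set and has $\rho^\circ_\alpha(\ell)\ge1$. Therefore $\rho^\circ_\alpha(F\setminus(U\cup\ell))\le-1$. $\square$

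### 2.3 Cases without Plateaus

**Theorem 3.** *(i) If $H=1$, or $M\le2$, or $D=2$, there is no plateau at $H$ for any $Q$.*

*(ii) For Lebesgue almost every $Q$, if there is a plateau at $H$, then every maximizer in $\Theta_H$ has non-collinear topics. In particular, $H\ge3$.*

*Proof.* Suppose that there is a plateau at $H$, and let $P=T_a\nu$ be given by a maximizer in $\Theta_H$.

First, $P$ is not a mixture of at most $H$ unigram models. This is the argument of [3]. If it were, mixing in one more unigram model could not increase $L$. The derivative of $L$ from $P$ toward every point of $\mathcal C\cap\mathcal A$ would then be nonpositive, and concavity would give $L(P)=L_\infty^*$.

Consequently $0<a<\infty$, and $\nu$ has at least two atoms, so $H\ge2$. We also have $M\ge3$. Otherwise, by eq.(4), $P$ is the mixture obtained by shrinking the atoms of $\nu$ toward their mean by the factor $(a+1)^{-1/2}$.

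Assume now that the topics lie on a line $\ell$. Then $M\ge4$, since two-point Gaussian quadrature reproduces the moments of $\mu_\alpha$ up to degree three. Theorem 1 and (F-1) give $\int g\,d\rho^\circ_\alpha=0$, while $g\le0$ by (F-3). By Lemma 2, $g$ has infinitely many zeros on $\ell$, and so vanishes on $\ell$.

If $D=2$, this means $g=0$. Since $d\Phi_\alpha$ is surjective, $P$ is a critical point of the concave function $L$ on $\mathcal A$, which contradicts $L(P)<L^*_\infty$. This proves (i).

For (ii), let $D\ge3$. We may assume $Q>0$, and hence $P>0$. The open segment between the extreme topics then lies in the interior of $\Delta$. Since $g$ attains its maximum there, its gradient also vanishes on $\ell$. Altogether, $g$ satisfies $(M+1)+(D-2)M$ independent linear conditions. The line has $2(D-2)$ parameters, and $\alpha\in\mathcal P^*$ is determined by $M+1$ moments on the line. So the triples $(\ell,\alpha,g)$ lie in a manifold of dimension

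$$d-(D-2)(M-2)\le d-2.$$

By eq.(5), $(\alpha,g)$ determines $Q/P$ up to an additive constant, which is fixed by $\sum_xQ(x)=1$. Thus $Q$ is a smooth function of the triple, and such $Q$ form a null set in the $(d-1)$-dimensional space $\mathcal A$. $\square$

## 3 Plateaus of the Maximum Likelihood

### 3.1 Embedding of a Global Maximum

We call $p\in\mathcal P$ a *barrier* for $\alpha$ if $p\ge0$ on $\Delta$, its zeros in $\Delta$ are exactly the topics, and each topic is either

- an interior point of $\Delta$ at which $p$ has a positive definite Hessian, or
- a vertex of $\Delta$ at which $p$ has a positive derivative along every edge.

A convex combination of barriers is a barrier.

**Theorem 4.** *Let $\alpha$ be a base measure with $H\ge2$ topics and $P_\alpha>0$, and let $K>H$. Assume the following.*

*(A) $\alpha$ is the only point of $\Theta_K$ which gives the distribution $P_\alpha$.*

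*(B) There are barriers $p_+$ and $p_-$ with $\rho_\alpha[p_-]<0<\rho_\alpha[p_+]$.*

*Then there is a function $\varphi$ such that, for all small $\varepsilon>0$, $Q_\varepsilon=(1+\varepsilon\varphi)P_\alpha$ is a distribution with the following properties.*

*(i) For the data $Q_\varepsilon$, $\alpha$ is the unique maximizer on $\Theta_K$. It is also a local maximizer among base measures with any number of topics.*

*(ii) All data $Q$ in a neighborhood of $Q_\varepsilon$ satisfy*

$$L_{H-1}^*<L_H^*=L_{H+1}^*=\cdots=L_K^*<L_\infty^*.\tag{10}$$

*Remark:* By (i), the global maxima with $H+1,\dots,K$ topics and positive Dirichlet parameters are exactly the duplications of $\alpha$. They form the lines and planes of [1].

*Proof.* Let $p$ be the convex combination of $p_+$ and $p_-$ with $\rho_\alpha[p]=0$. By Theorem 1, the functional $\sigma\mapsto\sigma[p]$ vanishes on the kernel of $d\Phi_\alpha$. Hence there is a unique symmetric $\varphi$ such that

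$$\sum_x\varphi(x)\,d\Phi_\alpha[\sigma](x)=-\sigma[p]\quad(\sigma\in\mathcal P^*),\qquad\sum_x\varphi(x)P_\alpha(x)=0.\tag{11}$$

For the data $Q_\varepsilon$, the gradient function at $\alpha$ is $-\varepsilon p$.

(i) Let $\alpha'$ be any base measure, and $\sigma=\alpha'-\alpha\in\mathcal P^*$. Since $\alpha[p_\pm]=0$, the vector $\sigma$ lies in the closed cone $\{\sigma[p_+]\ge0,\ \sigma[p_-]\ge0\}$. By (B), this cone meets the kernel $\mathbb R\rho_\alpha$ only at zero. Thus there are $c_1,\delta>0$ such that $\|P_{\alpha'}-P_\alpha\|\ge c_1\|\sigma\|$ whenever $\|\sigma\|\le\delta$. For sufficiently small $\delta$, Pinsker's inequality and eq.(11) give

$$\begin{aligned}L(P_{\alpha'})-L(P_\alpha)&=-\mathrm{KL}(P_\alpha\|P_{\alpha'})+\varepsilon\sum_x\varphi(x)P_\alpha(x)\log\frac{P_{\alpha'}(x)}{P_\alpha(x)}\\&\le-c_2\|\sigma\|^2-\varepsilon\,\sigma[p]+\varepsilon c_3\|\sigma\|^2.\end{aligned}$$

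The positive constants depend neither on $\varepsilon$ nor on the number of topics of $\alpha'$. Since $\sigma[p]\ge0$, the right side is negative for $0<\|\sigma\|\le\delta$ and $\varepsilon<c_2/c_3$. This proves local maximality. If $\sigma=0$ and $\alpha'\in\Theta_K$, then $\alpha'=\alpha$ by (A).

Remove from $\Theta_K$ the base measures with $\|\sigma\|<\delta$. The remainder is compact, and by (A) its distributions $P'$ stay at a positive distance from $P_\alpha$. For small $\varepsilon$, all of them satisfy

$$L(P')-L(P_\alpha)=\mathrm{KL}(Q_\varepsilon\|P_\alpha)-\mathrm{KL}(Q_\varepsilon\|P')<0.$$

(ii) Fix such an $\varepsilon$ with $Q_\varepsilon>0$. Let $Q_i\to Q_\varepsilon$, and let $\alpha^{(i)}$ be any maximizer on $\Theta_K$ for $Q_i$. By compactness and (i), $\alpha^{(i)}\to\alpha$. The corresponding gradient functions $g_i$ therefore converge to $-\varepsilon p$ in $\mathcal P$.

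By (F-1), for large $i$ all topics of $\alpha^{(i)}$ lie in small disjoint neighborhoods of the topics of $\alpha$. Near an interior topic, $g_i$ is strictly concave. Near a topic at a vertex, $g_i$ has a positive derivative toward that vertex. In both cases, (F-2) allows at most one topic of $\alpha^{(i)}$ in the neighborhood. There is at least one, because $\alpha^{(i)}\to\alpha$. So for $Q$ near $Q_\varepsilon$, every maximizer on $\Theta_K$ has exactly $H$ topics. This gives all of eq.(10) except the last inequality.

Put $G(\pi)=\sum_x\varphi(x)\pi^x$. By eq.(11), $\int G\,d\mu_\alpha=0$, and the support of $\mu_\alpha$ is the convex hull of the topics. Suppose that $G$ vanished on this hull. Then $\sum_x\varphi(x)P_{\alpha+t\delta_\beta}(x)=0$ for all $t\ge0$ and all $\beta$ in the hull. By eq.(11), $p$ would vanish on the hull, which is false. Hence $G(\pi_0)>0$ for some $\pi_0$.

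For the data $Q_i$, the derivative of $L$ from $P_{\alpha^{(i)}}$ toward the unigram model $\pi_0$ converges to $\varepsilon G(\pi_0)>0$. Thus $L_K^*<L_\infty^*$ for large $i$. $\square$

### 3.2 Plateaus at Non-collinear Topics

**Theorem 5 (Plateau).** *Let $\alpha$ be any base measure whose $H$ topics have positive entries and are not collinear. There is $M_0$ such that, for every $M\ge M_0$, the conclusions of Theorem 4 hold with $K=\lfloor M/2\rfloor$. If the topics affinely span $\Delta$, then $Q_\varepsilon$ is itself an LDA distribution with finitely many topics, for all small $\varepsilon$.*

*Proof.* For $M\ge2H+2$, condition (A) follows from Lemma 8 in the Appendix.

Put $\omega(\beta)=\prod_h\|\beta-\beta_h\|^2$. By Lemma 2, the measure $\omega\rho_\alpha=\omega\rho^\circ_\alpha$ takes both signs. Hence there are strictly positive continuous functions $q_\pm$ on $\Delta$ with $\pm\rho_\alpha[\omega q_\pm]>0$. By the Weierstrass theorem, we can take them to be polynomials. Since $\rho_\alpha$ does not depend on $M$, the barriers $p_\pm=\omega q_\pm$ give (B) as soon as $M$ is at least their degrees.

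If the topics span $\Delta$, then $\mu_\alpha$ has a density, and so $P_\alpha$ is in the interior of $\mathcal C$. Since $T_0$ is the identity, $T_b^{-1}Q_\varepsilon\in\mathcal C$ for small $b,\varepsilon>0$. Let $\nu'$ be a finitely supported probability measure representing it. Then $Q_\varepsilon=P_{b\nu'}$. $\square$

As an example, let $D=H=3$ and $\alpha_h=1$, and let $w_1,w_2,w_3$ be barycentric coordinates with respect to the topics. The description of $\rho_\alpha$ in eq.(9) gives

$$\rho_\alpha\Big[\sum_{i<j}w_i^2w_j^2\Big]=\frac3{30}-\frac3{90}=\frac1{15},\qquad\rho_\alpha\big[(w_1w_2w_3)^2\big]=-\frac1{2520}.$$

We can take $p=\sum_{i<j}w_i^2w_j^2+168(w_1w_2w_3)^2$ and $M_0=8$. Thus, for every $K\ge4$, some correctly specified LDA with three words and $M=2K$ has $L_3^*=\cdots=L_K^*<L_\infty^*$. By Theorem 3, three words are necessary for a plateau, and three topics are necessary for one that persists under perturbation.

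### 3.3 Documents of Length Three

The bound on $M$ in Theorem 3 is also sharp. Moreover, a plateau can extend to just below the true number of topics.

**Theorem 6.** *Let $M=3$ and $D\ge4$. There is an LDA distribution $Q$ with $2D-2$ topics such that*

$$L_{D-1}^*<L_D^*=\cdots=L_{2D-3}^*<L_{2D-2}^*.\tag{12}$$

*These relations also hold for all data in a neighborhood of $Q$.*

*Proof.* Let $\nu$ be uniform on the vertices of $\Delta$, and $\alpha=a\nu$, where $a$ will be chosen large. Take affine coordinates on $\Delta$ in which $\nu$ has mean zero and identity covariance, and let $\kappa$ be its third moment tensor. We apply Theorem 4 with $H=D$ and $K=2D-3$.

*Condition (A).* Suppose $T_{a'}\nu'=P_\alpha$. Then $a'<\infty$, since $P_\alpha$ has nonzero covariance. By eq.(4), $\nu'$ has mean zero and covariance $(a'+1)/(a+1)$ times the identity. Among measures with the same mean, $\nu$ is the only one that maximizes the variance of every word probability. Hence $a'\le a$, and $a'=a$ implies $\nu'=\nu$.

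If $0\le a'<a$, rescale $\nu'$ to have identity covariance. Its third moment becomes $\theta\kappa$, where

$$\theta=\frac{(a'+2)/\sqrt{a'+1}}{(a+2)/\sqrt{a+1}}\in(0,1).$$

By Lemma 9(i) in the Appendix, $\nu'$ has at least $2D-2$ atoms. This proves (A).

*Condition (B).* Here $s_h=1-t_h$. Comparing the coefficients of $t_1\cdots t_j$ in eq.(7), we get

$$\rho_\alpha[\pi_1\cdots\pi_j]=(-1)^jE[u_1\cdots u_j].$$

Thus $p_+=\sum_{i<j}\pi_i\pi_j$ and $p_-=p_++c\sum_{i<j<k}\pi_i\pi_j\pi_k$ satisfy (B) for large $c$.

*The true model.* The function $\varphi$ in eq.(11) is unique, so it is invariant under permutations of the vocabulary. The same then holds for $T_b^{-1}Q_\varepsilon$. On $\{\sum_it_i=0\}$, the symmetric forms of degree two and three are multiples of $\sum_it_i^2$ and $\sum_it_i^3$. Hence $T_b^{-1}Q_\varepsilon$ has mean zero, covariance $\tau^2I$, and third moment $\tau^3\theta\kappa$ for some $\tau$ and $\theta$. As $b,\varepsilon\to0$, eq.(4) gives

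$$\tau\to(a+1)^{-1/2},\qquad\theta\to\frac{2\sqrt{a+1}}{a+2}\in(0,1).$$

By Lemma 9(ii), these moments belong to a probability measure $\nu'$ with at most $2D-2$ atoms, all of norm at most $C_D\tau$. Choose $a$ large, and then $b,\varepsilon>0$ small. The atoms lie in the interior of $\Delta$, and $Q=Q_\varepsilon=P_{b\nu'}$ is an LDA distribution. Therefore $L^*_{2D-2}=L^*_\infty$, and eq.(10) gives eq.(12). In particular, $Q$ cannot be represented with fewer topics.

The last assertion follows from Theorem 4(ii) and the continuity of each $L_H^*$ at positive data. $\square$

**Corollary 7.** *Draw $N$ documents independently from the model of Theorem 6. There are $c,C>0$ such that the following holds with probability at least $1-Ce^{-cN}$. The log likelihood ratio of $2D-3$ topics against $D$ topics is exactly zero, while that of $2D-2$ topics against $D$ topics is at least $cN$.*

*Proof.* Take a neighborhood of $Q$ on which eq.(12) holds and $L^*_{2D-2}-L^*_D$ is bounded away from zero. Apply Hoeffding's inequality to the empirical distribution. $\square$

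## 4 Discussions

Corollary 7 shows that adding topics until the likelihood stops improving is inconsistent for LDA, even with exact global optimization. This includes sequential likelihood ratio tests. Looking ahead by a fixed number of topics does not help, since $D$ is arbitrary. By Theorem 4(i), small splits of topics and new topics with small weights also fail to raise the population likelihood, however many are used at once. The argument does not affect criteria which compare all sizes up to a bound above the true one.

Our results concern the exact likelihood with estimated Dirichlet parameters, as in [1]. The constructions are perturbative, and we have not estimated how large the rise after a plateau can be.

In the correctly specified examples, the true topics outnumber the words. Linear independence of the topics does not prevent a nearly flat range, however. In Theorem 6, give each true topic a new word of its own, with probability $\eta$. Words absent from the data do not change $L_H^*$. Also, $L_H^*$ is finite, convex and lower semicontinuous on the simplex of data, and hence continuous there ([11, Theorem 10.2]). As $\eta\to0$, the gain from $D$ to $2D-3$ topics therefore tends to zero, while the gain from the last topic has a positive limit. Whether an exact plateau can occur with linearly independent true topics remains open.

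## Appendix

The first lemma is an identifiability statement in which the total mass $a$ is unknown. For related work on identifiability of LDA, see [12].

**Lemma 8.** *Let $\alpha$ be a base measure with at least two and at most $K$ topics, and let $M\ge2K$. Then $\alpha$ is the only point of $\Theta_K$ which gives $P_\alpha$.*

*Proof.* Suppose $T_{a'}\nu'=P_\alpha$. It suffices to show $a'=a$. Indeed, $\nu$ and $\nu'$ then agree on $\mathcal P$, and polynomial interpolation on their at most $2K$ atoms gives $\nu'=\nu$.

Choose a word whose probability is not the same in all topics of $\alpha$, and merge the other words. This reduces the claim $a'=a$ to $D=2$. A measure with at most $K$ atoms annihilates a nonzero square in $\mathcal P$, so it lies on the boundary $\partial\mathcal C$. On the other hand, $P_\alpha$ is in the interior of $\mathcal C$, because $\mu_\alpha$ has infinite support. This excludes $a'=0$ and $a'=\infty$.

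Consider the smooth curve $m_b=b\,T_b^{-1}P_\alpha$ for $b>0$. It satisfies $\Phi(m_b)=P_\alpha$ and $m_b[1]=b$. Suppose that $m_b\in\mathcal C$, and represent it by a base measure $\gamma$. This measure has at least two atoms, and Theorem 1 gives $dm_b/db=-\rho_\gamma$. By Lemma 2, $\rho_\gamma^\circ$ is in the interior of $\mathcal C$. We obtain two facts for small $\eta>0$.

(a) $m_{b-\eta}$ is in the interior of $\mathcal C$. Indeed,

$$m_{b-\eta}=\Big(\gamma-\eta\sum_{\beta\in\operatorname{supp}\gamma}\delta_\beta\Big)+\eta\big(\rho^\circ_\gamma+O(\eta)\big).$$

(b) If $m_b\in\partial\mathcal C$, then $m_{b+\eta}\notin\mathcal C$. Indeed, take a nonzero $p\ge0$ in $\mathcal P$ with $\gamma[p]=0$. It vanishes on the atoms of $\gamma$, so $m_{b+\eta}[p]=-\eta\rho_\gamma^\circ[p]+O(\eta^2)<0$.

Now start from a point of the curve in $\mathcal C$ and decrease $b$. The curve enters the interior by (a), and a first return to the boundary would contradict (b). So the curve meets $\partial\mathcal C$ at most once. Since $m_a$ and $m_{a'}$ both lie on $\partial\mathcal C$, we have $a=a'$. $\square$

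Part (i) of the next lemma adapts Otsuki's lemma on the codimension of negatively curved submanifolds [13]. Part (ii) follows the idea of recursive cubature formulas of degree three ([14]).

**Lemma 9.** *Let $J=D-1$. Let $Y\in\mathbb R^J$ be uniform on $D$ affinely independent points, with mean zero, identity covariance, and third moment tensor $\kappa$. Consider random vectors $Y'\in\mathbb R^J$ with mean zero, identity covariance, and third moment $\theta\kappa$, where $0<\theta<1$.*

*(i) Every such $Y'$ takes at least $2J$ values.*

*(ii) Some such $Y'$ takes at most $2J$ values, all bounded in norm by a constant $C_D$ independent of $\theta$.*

*Proof.* (i) Suppose that $Y'$ takes $k$ values. Write $\kappa(v,w)=E[\langle v,Y\rangle\langle w,Y\rangle Y]$. In the $k$-dimensional $L^2$ space of $Y'$, we have the orthogonal decomposition

$$\langle v,Y'\rangle\langle w,Y'\rangle=\langle v,w\rangle+\theta\langle\kappa(v,w),Y'\rangle+B(v,w).$$

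Here $B$ is symmetric and bilinear. Its values lie in the orthogonal complement of the affine functions, which has dimension $k-J-1$.

Put $S=\|v\|^2\|w\|^2-\langle v,w\rangle^2$ and $S'=\langle\kappa(v,v),\kappa(w,w)\rangle-\|\kappa(v,w)\|^2$. Computing $E[\langle v,Y'\rangle^2\langle w,Y'\rangle^2]$ in two ways gives

$$S+\theta^2S'+\langle B(v,v),B(w,w)\rangle-\|B(v,w)\|^2=0.$$

The same computation for $Y$ has $\theta=1$ and $B=0$, so $S'=-S$. Therefore

$$\langle B(v,v),B(w,w)\rangle-\|B(v,w)\|^2=-(1-\theta^2)S.\tag{13}$$

If $k<2J$, the $k-J$ homogeneous quadratic equations $B(z,z)=0$ and $\sum_iz_i^2=0$ have a nonzero solution $z=v+iw\in\mathbb C^J$. Then $v$ and $w$ are orthogonal with the same positive length, so $S>0$. Also $B(v,v)=B(w,w)$ and $B(v,w)=0$. The left side of eq.(13) is then nonnegative and the right side is negative, a contradiction.

(ii) Let $I\in\{1,\dots,D\}$ index the value of $Y$. For $1\le k\le J$, let $Y_k$ be a function of $I$ with mean zero and variance one, which vanishes for $I<k$ and has a constant value $y_k$ for $I>k$. These functions are orthonormal, so after an orthogonal transformation they are the coordinates of $Y$. The third moments are $c_k:=E[Y_k^3]$ and $E[Y_jY_k^2]=y_j$ for $j<k$. All others vanish.

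Fix $q\in(0,1)$ with $qy_k^2<1-q$ for all $k$, and generate the coordinates of $Y'$ in order. At a step $k<J$, with probability $q$ set $Y_k'=\theta y_k$ and continue. Otherwise draw $Y'_k$ from a two-point law, set the later coordinates to zero, and stop. At step $J$, always draw from a two-point law.

Choose the two-point laws so that, given that step $k$ is reached, the first three moments of $Y'_k$ are $0$, $q^{1-k}$, and $\theta c_kq^{1-k}$. The choice of $q$ makes the required variance of each two-point law positive. A two-point law with any prescribed mean, positive variance and third moment exists, and depends continuously on them. Hence $Y'$ takes at most $2J$ values, bounded uniformly in $\theta\in[0,1]$.

Step $k$ is reached with probability $q^{k-1}$, and on this event $Y_j'=\theta y_j$ for all $j<k$. Thus $Y'$ has mean zero and identity covariance, with $E[Y_k'^3]=\theta c_k$ and $E[Y'_jY_k'^2]=\theta y_j$ for $j<k$. Its other third moments vanish. $\square$
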